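\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{\bf A short proof of correctness for the active-set based recursive approach to convex isotonic regression on a tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Li and Su introduced an active-set based recursive approach (ASRA) for convex isotonic regression with generalized order restrictions on a directed tree, and proved that it returns the optimal solution in polynomial time. This paper gives a short elementary proof of their theorem, for the same algorithm and under the same assumptions. Each time a leaf is added, we direct all edges away from the node to which it is attached. The sign that the algorithm assigns to an edge can then only advance in the order $>$, $=$, $<$. This gives termination, and a single invariant gives optimality. We also show that the resulting bound of $(n-1)^2$ updates on a tree with $n$ nodes is attained.
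\end{abstract}

\section{Introduction}

Let $G=(V,E)$ be a directed tree with $n$ nodes, that is, a tree whose edges carry arbitrary directions. The subject of this paper is the problem
\begin{equation}
\label{prob}
\min_{x\in\R^{V}}\ \sum_{i\in V} f_i(x_i)+\sum_{(i,j)\in E}\lambda_{i,j}(x_i-x_j)_+ +\sum_{(i,j)\in E}\mu_{i,j}(x_j-x_i)_+ ,
\end{equation}
with convex losses $f_i:\R\to\R$ and weights $\lambda_{i,j},\mu_{i,j}\in[0,+\infty]$. Here $(a)_+=\max\{a,0\}$ and $(+\infty)\cdot 0=0$, so an infinite weight imposes an order constraint. On a chain, \eqref{prob} is the generalized nearly isotonic optimization problem \cite{ycl}, which includes isotonic and nearly isotonic regression. With $\lambda_{i,j}=\mu_{i,j}$, it is total variation on a tree \cite{kpr}.

One way to treat such problems is dynamic programming; see \cite{johnson,ycl} for chains. Kolmogorov, Pock and Rol\'inek \cite{kpr} give a message passing scheme for convex losses on trees, and bound its running time for piecewise linear and piecewise quadratic losses. On general graphs, Chatterjee and Ghoshal \cite{cg} recently described total variation and isotonic fits by min-max formulas, which are not intended as a method of computation.

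Active-set methods form a second line of work. It starts from the pool-adjacent-violators algorithm \cite{ayer}, which was identified as an active-set method in \cite{bc} and extended to convex losses on rooted trees in \cite{yx}. For total variation with quadratic losses on a graph, Kovac and Smith \cite{ks} bring in one edge at a time, merging and splitting regions of constant value as they go. The ASRA of Chen, Li and Su \cite{cls} solves the general model \eqref{prob} by bringing in one leaf at a time. Their main result \cite[Theorem~1]{cls} is that its output is optimal when the losses are differentiable and strongly convex. They also show that the $m$-th leaf needs at most $2m-1$ updates, and that the total cost is $\mathcal O(n^3)$ if scalar equations are solved at unit cost. We know of no other proof of this theorem. The other works above concern different algorithms, or the solution itself.

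We give a shorter proof of all three statements. The proof in \cite{cls} follows the optimal solutions of a parametric problem toward an unknown optimal multiplier $t^*$. It obtains these solutions from convex duality, determines the sign of $t^*$ (Proposition~1 there), solves a family of reduced problems (Proposition~2), shows that the iterates do not pass $t^*$ (Lemma~3), and shows by a case analysis that a released edge never becomes active again (Lemma~4). Two changes remove most of this work.
\begin{itemize}
\item We redirect the whole tree away from the point of attachment of each new leaf. In \cite{cls} that point serves as the base for computing multipliers in one block, but the edge directions are fixed once and for all. After redirection, each multiplier is minus a sum of derivatives over a subtree, all edges move in the same direction, and termination can be read off from the update rule.
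\item We never compare an iterate with an optimal solution. We check that each update preserves a few inequalities, and that these certify optimality when the algorithm stops. No existence theorem, duality theorem or necessary optimality condition is used.
\end{itemize}

The algorithm and the bound $2m-1$ are due to \cite{cls}. Counting updates by letting each edge enter and leave the active set at most once already appears in \cite[Section~3]{ks}. Repairing one edge while the satisfied edges stay satisfied is the principle of the out-of-kilter method of Minty \cite{minty} and Fulkerson \cite{fulkerson}. Our contribution is the shorter argument, together with an example showing that the count is exact.

Section~\ref{sec:pre} proves two standard facts about the optimality conditions. Section~\ref{sec:alg} states the ASRA and proves the theorem, and Section~\ref{sec:con} concludes. The Appendix matches our statement of the algorithm with the formulas of \cite{cls} and contains the example.

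\section{Preliminaries}
\label{sec:pre}

We work under the hypothesis of \cite{cls}.

\begin{assumption}
\label{ass}
All the losses $f_i$ are differentiable and strongly convex.
\end{assumption}

\noindent We use only the consequence that each $f_i'$ is an increasing bijection of $\R$. A nonempty finite sum of such functions is again one.

A pair $(x,z)\in\R^V\times\R^E$ is \textit{balanced} if
\begin{equation}
\label{eq:balance}
\sum_{k:(i,k)\in E} z_{i,k}-\sum_{k:(k,i)\in E} z_{k,i}=f_i'(x_i),\qquad\forall\, i\in V.
\end{equation}
When all edges point away from a node $r$, we write $T_j$ for the set consisting of $j$ and its descendants.

\begin{lemma}
\label{lem:sum}
Suppose that all edges point away from $r$. Then $(x,z)$ is balanced if and only if
\[
\sum_{u\in V}f_u'(x_u)=0\qquad\text{and}\qquad z_{i,j}=-\sum_{u\in T_j}f_u'(x_u),\quad\forall\,(i,j)\in E.
\]
\end{lemma}
\begin{proof}
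These are the sums of the equations \eqref{eq:balance} over the sets $T_j$, $j\in V$, where $T_r=V$. Conversely, the equation at $j$ is the sum over $T_j$ minus the sums over the sets $T_k$ with $(j,k)\in E$.
\end{proof}

Given $(x,z)$, we say that an edge $e=(i,j)$ \textit{fits} the sign
\[
\begin{array}{cll}
> & \text{if } x_i\ge x_j & \text{and } z_e=-\lambda_e,\\[2pt]
= & \text{if } x_i= x_j & \text{and } -\lambda_e\le z_e\le\mu_e,\\[2pt]
< & \text{if } x_i\le x_j & \text{and } z_e=\mu_e.
\end{array}
\]
The inequalities are weak, so an edge may fit more than one sign. An edge that fits some sign satisfies $-\lambda_e\le z_e\le\mu_e$, and it fits the sign obtained by comparing $x_i$ with $x_j$. A balanced pair in which every edge fits some sign is a \textit{Karush--Kuhn--Tucker (KKT) pair}.

\begin{lemma}
\label{lem:kkt}
If $(x,z)$ is a KKT pair, then $x$ is the unique optimal solution to \eqref{prob}.
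\end{lemma}
\begin{proof}
For every $y\in\R^V$ and every edge $e=(i,j)$,
\[
\lambda_e(y_i-y_j)_+ +\mu_e(y_j-y_i)_+\ \ge\ z_e(y_j-y_i),
\]
with equality at $y=x$. Sum over the edges and use \eqref{eq:balance}. The objective at $y$ is then at least $\sum_i\big(f_i(y_i)-f_i'(x_i)y_i\big)$, with equality at $y=x$. The only minimizer of this lower bound is $x$.
\end{proof}

The following two changes of notation preserve the objective, balance, and the property that an edge fits its sign.
\begin{itemize}
\item \textit{Reversal} of one edge $e$: reverse its direction, negate $z_e$, and exchange $\lambda_e$ with $\mu_e$ and $<$ with $>$ on that edge.
\item \textit{Reflection}: replace each $f_i(s)$ by $f_i(-s)$ and $(x,z)$ by $(-x,-z)$, and exchange $\lambda_e$ with $\mu_e$ and $<$ with $>$ on every edge.
\end{itemize}

\section{Correctness of the recursive algorithm for problem (\ref{prob})}
\label{sec:alg}

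Number the nodes so that each set $V_m=\{1,\dots,m\}$ spans a subtree $G_m=(V_m,E_m)$. After reversals, the edge that joins $m+1$ to $V_m$ has the form $(i_m,m+1)$. The ASRA passes through these subtrees in order.

\begin{algorithm}[htbp]
\caption{The ASRA of \cite{cls}}
\label{alg:asra}
\begin{algorithmic}[1]
\State $x^{(1)}_1=(f_1')^{-1}(0)$, and $z^{(1)}$ is the empty vector
\For{$m=1,\dots,n-1$}
\State $(x^{(m+1)},z^{(m+1)})=\textit{generate}(x^{(m)},z^{(m)},G_{m+1})$
\EndFor
\State \textbf{return} $(x^{(n)},z^{(n)})$
\end{algorithmic}
\end{algorithm}

\subsection{The \textit{generate} subroutine}
\label{sec:generate}

This subsection only restates the subroutine of \cite{cls}. Fix $m$, and write $r=i_m$, $\lambda=\lambda_{r,m+1}$ and $t=z_{r,m+1}$. The subroutine keeps a pair $(x,z)$ on $G_{m+1}$ and an \textit{active set}, which is a choice of sign for each edge of $E_m$.

It first extends its input by $x_{m+1}=(f_{m+1}')^{-1}(0)$ and $t=0$, and gives each $(i,j)\in E_m$ the sign obtained by comparing $x_i$ with $x_j$. If $x_r=x_{m+1}$, nothing more is done. If $x_r>x_{m+1}$, it repeats the step \textit{update}$^-$ below until that step stops. If $x_r<x_{m+1}$, it does the same with \textit{update}$^+$, the image of \textit{update}$^-$ under reflection. It then returns $(x,z)$.

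To describe \textit{update}$^-$, let $B$ consist of $r$ and the nodes joined to $r$ by an undirected path of edges with sign $=$. An edge of $E_m$ is \textit{inner} if both of its ends lie in $B$, and is a \textit{boundary} edge if exactly one does. Inner edges have sign $=$, and boundary edges do not. For $\tau\in\R$, the \textit{trial pair} $(x(\tau),z(\tau))$ is the balanced pair on $G_{m+1}$ such that
\[
z_{r,m+1}(\tau)=\tau,\qquad x(\tau)\text{ is constant on }B,\qquad x_u(\tau)=x_u\ \text{ for }u\in V_m\setminus B.
\]
Let $\tilde\tau$ solve $x_r(\tau)=x_{m+1}(\tau)$, and define thresholds $\tau_e$ by the following table.
\begin{center}
\begin{tabular}{llc}
\toprule
edge $e=(i,j)\in E_m$ & $\tau_e$ solves & new sign\\
\midrule
inner, pointing away from $r$ & $z_e(\tau)=\mu_e$ & $<$\\
inner, pointing toward $r$ & $z_e(\tau)=-\lambda_e$ & $>$\\
boundary, with the end in $B$ signed as larger & $x_i(\tau)=x_j(\tau)$ & $=$\\
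\bottomrule
\end{tabular}
\end{center}
The last row means that $i\in B$ and the sign is $>$, or that $j\in B$ and the sign is $<$. We put $\tau_e=-\infty$ for all other edges, and whenever the weight in the table is infinite. Lemma~\ref{lem:trial} below shows that these objects are well defined.

\begin{algorithm}[htbp]
\caption{The step \textit{update}$^-$}
\label{alg:update}
\begin{algorithmic}[1]
\State $t^+=\max\big(\{-\lambda,\tilde\tau\}\cup\{\tau_e\mid e\in E_m\}\big)$
\State replace $(x,z)$ by $(x(t^+),z(t^+))$, so that $t$ becomes $t^+$
\If{$t=-\lambda$ \textbf{or} $x_r=x_{m+1}$}
\State \textbf{stop}
\Else
\State give every edge $e$ with $\tau_e=t^+$ its new sign
\EndIf
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the subroutine}
\label{sec:analysis}

Reversing an edge of $E_m$ exchanges the first two rows of the table for that edge and has no other effect on the rules. Hence, in analyzing one call of \textit{generate}, we may assume that \emph{all edges of $G_{m+1}$ point away from $r$}. The second row then never applies, and every boundary edge $(i,j)$ has $i\in B$. So \textit{update}$^-$ can change a sign only along the arrows
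\begin{equation}
\label{eq:order}
{>}\quad\longrightarrow\quad{=}\quad\longrightarrow\quad{<}\,.
\end{equation}

\begin{lemma}
\label{lem:trial}
Let $(x,z)$ be balanced, with $x$ constant on $B$. Then the trial pair exists, is unique, and equals $(x,z)$ at $\tau=t$. The functions $x_r(\tau)$ and $-x_{m+1}(\tau)$, and $-z_e(\tau)$ for each inner edge $e$, are increasing bijections of $\R$. For every other $e\in E_m$, $z_e(\tau)$ is constant.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sum}, balance of the trial pair means that
\begin{equation}
\label{eq:trial}
f_{m+1}'(x_{m+1}(\tau))=-\tau,\qquad
\sum_{u\in V_m}f_u'(x_u(\tau))=\tau,\qquad
z_{i,j}(\tau)=-\sum_{u\in T_j}f_u'(x_u(\tau))
\end{equation}
for $(i,j)\in E_m$. The first equation determines $x_{m+1}(\tau)$. The second determines the common value $x_r(\tau)$ on $B$ as an increasing bijection of $\tau$. In the third, $T_j\subseteq V_m$. Since $B$ is connected and contains $r$, the set $T_j$ meets $B$ exactly when $(i,j)$ is inner. The sum is thus an increasing bijection of $\tau$ for an inner edge, and constant otherwise. At $\tau=t$, the pair $(x,z)$ itself meets the definition.
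\end{proof}

\begin{proposition}
\label{prop:generate}
Given a KKT pair on $G_m$, the \textit{generate} subroutine returns a KKT pair on $G_{m+1}$ after at most $2m-1$ updates.
\end{proposition}
\begin{proof}
The extended input is balanced, and every edge of $E_m$ fits its sign. If $x_r=x_{m+1}$, the new edge fits $=$ and we are done. Otherwise, by reflection, assume that $x_r>x_{m+1}$. Then the following holds at the start:
\begin{equation}
\label{eq:inv}
\begin{gathered}
(x,z)\text{ is balanced, every edge of $E_m$ fits its sign,}\\
-\lambda\le t\le0,\quad\text{and}\quad x_r\ge x_{m+1}.
\end{gathered}
\end{equation}
Suppose that \eqref{eq:inv} holds before an update. Then $x$ is constant on $B$, and Lemma~\ref{lem:trial} describes the trial pair as $\tau$ decreases from $t$.
\begin{itemize}
\item On an inner edge $e$, the two ends stay equal and $z_e(\tau)$ rises. So $\tau_e\le t$, and $e$ fits $=$ for $\tau_e\le\tau\le t$. At $\tau=\tau_e$, if this is finite, it also fits $<$.
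\item On a boundary edge $e=(i,j)$, the value $x_i(\tau)$ falls while $x_j$ and $z_e$ stay fixed. If its sign is $<$, it keeps fitting. If its sign is $>$, then $\tau_e\le t$, and $e$ fits $>$ for $\tau_e\le\tau\le t$. At $\tau=\tau_e$ it also fits $=$.
\item On the other edges of $E_m$, nothing changes.
\item The difference $x_r(\tau)-x_{m+1}(\tau)$ falls. So $\tilde\tau\le t$, and the difference is nonnegative for $\tau\ge\tilde\tau$.
\end{itemize}
As the largest of $-\lambda$, $\tilde\tau$ and the $\tau_e$, the number $t^+$ is finite, is at most $t$, and lies in all these ranges. Thus \eqref{eq:inv} holds after the update, including for the edges with new signs.

An update that does not stop has $t^+\notin\{-\lambda,\tilde\tau\}$, so it advances at least one of the $m-1$ signs along \eqref{eq:order}. There are at most $2(m-1)$ such updates. After the update that stops, \eqref{eq:inv} shows that the new edge $(r,m+1)$ fits $>$ if $t=-\lambda$, and fits $=$ if $x_r=x_{m+1}$. Hence $(x,z)$ is a KKT pair on $G_{m+1}$.
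\end{proof}

The argument allows ties among the thresholds, steps with $t^+=t$, and zero or infinite weights. The theorem of Chen, Li and Su follows.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:asra} terminates after at most $(n-1)^2$ updates, and $x^{(n)}$ is the unique optimal solution to problem \eqref{prob}.
\end{theorem}
\begin{proof}
The pair $(x^{(1)},z^{(1)})$ is a KKT pair on $G_1$. By Proposition~\ref{prop:generate} and induction, the algorithm reaches a KKT pair on $G$ after at most $\sum_{m=1}^{n-1}(2m-1)=(n-1)^2$ updates. Apply Lemma~\ref{lem:kkt}.
\end{proof}

We finish with the running time in the model of \cite{cls}. An evaluation of $f_i'$ has unit cost, and so does solving $g'(s)=c$ when $g$ is a sum of losses. Traversing the tree gives $B$ and all the sums $c_j=\sum_{u\in (T_j\cap V_m)\setminus B}f_u'(x_u)$ in $\mathcal O(m)$ operations. The finite candidates for $t^+$ can be compared through their values of $s=x_r(\tau)$. For a boundary edge $(i,j)$ this value is $x_j$. For an inner edge $(i,j)$, for $-\lambda$ and for $\tilde\tau$, it solves, respectively,
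\[
\sum_{u\in T_j\cap B}f_u'(s)=-\mu_{i,j}-c_j,\qquad
\sum_{u\in B}f_u'(s)=-\lambda-c_r,\qquad
\sum_{u\in B\cup\{m+1\}}f_u'(s)=-c_r.
\]
One more traversal computes the new pair from \eqref{eq:trial}. An update therefore costs $\mathcal O(m)$, and Algorithm~\ref{alg:asra} costs $\mathcal O(n^3)$.

\section{Conclusion}
\label{sec:con}

We have reproved the correctness and the polynomial complexity of the ASRA under the original assumptions. Once the tree is directed away from the point of attachment of the new leaf, termination follows from the order \eqref{eq:order} and optimality from the invariant \eqref{eq:inv}. The proof applies unchanged whenever each $f_i'$ is an increasing bijection of $\R$. It thus also covers the losses $|x_i-y_i|^p$ for all $1<p<\infty$, which are strongly convex only for $p=2$.

\section{Appendix}

\subsection{The original formulation of the ASRA}

This subsection is for readers who wish to compare Section~\ref{sec:generate} with \cite{cls}. Equation and algorithm numbers in the list refer to the April 2023 arXiv version of that paper. Our $t$, $t^+$, $B$ and signs are its $t_q$, $t_{q+1}$, $V_{B^q}$ and $\mathcal A^q$, and $(f')^{-1}$ is written there as $(f^*)'$.
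\begin{itemize}
\item Algorithm~3 branches on the sign of $f_{m+1}'(x_r)$. Since $f_{m+1}'(x_{m+1})=0$ at that moment, this is the sign of $x_r-x_{m+1}$.
\item Formulas (23), (24) and (27) write out the solution of the balance equations at the nodes of $B\cup\{m+1\}$; see system (29). There $x$ is constant on $B$, while $x$ on $V_m\setminus B$ and $z$ on the non-inner edges of $E_m$ are frozen. The remaining balance equations are unaffected, so this is the trial pair. (The second case of (24) has a misprint: its condition should be $j\triangleleft i$.)
\item Formulas (30)--(31) give the first two rows of our table, where $j\triangleleft i$ means that $(i,j)$ points away from $r$. Formulas (33)--(34) give the third row. Thus $t_q+\Delta t_q=\max_e\tau_e$ and $t_q+\Delta\widetilde t_q=\tilde\tau$, and (36) defines $t^+$. The test on $\Delta^*$ in Algorithm~2 decides which of these two numbers is larger.
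\item Formulas (39)--(41) give the last column of the table. The stopping test is the same. The active set that Algorithm~2 recomputes on stopping is never used, so we omit it.
\item Algorithm~4, which is \textit{update}$^+$, is the reflection of Algorithm~2.
\end{itemize}

\subsection{A worst-case instance for the ASRA}

The bounds on the number of updates are exact, even for total variation on a chain with quadratic losses. This fact is not used in the proof of Theorem~\ref{thm:main}.

\begin{proposition}
Let $G$ be the chain $1\to2\to\cdots\to n$, with
\[
f_i(s)=\tfrac12\big(s-(-4)^i\big)^2,\qquad \lambda_{i,i+1}=\mu_{i,i+1}=w_i:=\tfrac83(4^i-1).
\]
Then the $m$-th call of \textit{generate} makes exactly $2m-1$ updates, so Algorithm~\ref{alg:asra} makes exactly $(n-1)^2$.
\end{proposition}
\begin{proof}
Let $\sigma=(-1)^m$ and $w_0=0$, and define a pair on $G_m$ by
\[
z_{i,i+1}=\sigma w_i,\quad x_i=(-4)^i+2\sigma4^i\quad(i<m),\qquad x_m=(-4)^m-\sigma w_{m-1}.
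\]
It is balanced because $w_i-w_{i-1}=2\cdot4^i$. For $m\ge2$ we have $\sigma x_i\in\{4^i,3\cdot4^i\}$ when $i<m$, and $\sigma x_{m-1}=4^{m-1}<(4^m+8)/3=\sigma x_m$. So $\sigma x_i$ is strictly increasing in $i$. The pair is therefore a KKT pair, and $x=x^{(m)}$ by Lemma~\ref{lem:kkt} and Theorem~\ref{thm:main}.

The first call makes one update, since it starts with $x_1=-4\ne16=x_2$. For $m\ge2$, the $m$-th call turns the strict inequality on each edge of $E_m$ into the opposite strict inequality. Reflect and redirect as in Section~\ref{sec:analysis}, with $r=m$. By \eqref{eq:order} and \eqref{eq:inv}, each sign starts as $>$ and ends as $<$. There are thus $2(m-1)$ changes of sign.

Suppose that one update changes the signs of two edges $e$ and $e'$, with $e$ nearer to $r$. Since $e'$ has an end in $B$, the edge $e$ is inner, so it receives the sign $<$ and keeps it. The nodes beyond $e$ never return to $B$ during this call, and their values no longer change. But the two ends of $e'$ have equal values when its sign changes, which contradicts the strict monotonicity of $x^{(m+1)}$. Hence exactly $2(m-1)$ updates change a sign, and one more stops.
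\end{proof}

\end{document}
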